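\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\DeclareMathOperator{\rk}{rk}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\Fqm}{\mathbb F_{q^m}}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\va}{\mathbf a}
\newcommand{\vc}{\mathbf c}
\newcommand{\vr}{\mathbf r}
\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\title{Short Proofs of Two Bounds on\\ List Decoding Gabidulin Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many codewords of a Gabidulin code fit into a ball whose radius $\tau$ is
below the minimum distance $d$? Wachter-Zeh bounded this number from both sides.
We show that her lower bound is exactly the mean list size when the received word
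is a random monic linearized polynomial of suitable degree. The proof uses only
linear algebra and the fact that a nonzero polynomial has no more roots than its
degree. It needs neither subspace polynomials nor weight distributions. For
$d/2\le\tau<d$, we also shorten the proof of her upper bound, and the shorter
argument replaces the sum in that bound by its last term.
\end{abstract}

\section{Introduction}

Gabidulin codes \cite{Gab} play the role of Reed--Solomon codes in the rank metric.
A list decoder has to output every codeword close to the received word, so a single
crowded ball is enough to rule out fast list decoding. Following work of Faure
\cite{Faure}, Wachter-Zeh \cite[Theorem~1]{WZ12} showed that for a Gabidulin code
over $\Fqm$ of length $n\le m$ and dimension $k$, and for $\tau<d=n-k+1$, some ball
of radius $\tau$ contains at least $\qbin{n}{n-\tau}/q^{m(n-\tau-k)}$ codewords.
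For $n=m$, this gives exponential lists from the Johnson radius onwards.

We know of three earlier routes to this bound or to a slightly weaker one. The proof
in \cite{WZ12} adapts ideas of Justesen and H{\o}holdt \cite{JH} and of Ben-Sasson,
Kopparty and Radhakrishnan \cite{BKR}. It quotes the correspondence between subspaces
and subspace polynomials, selects many such polynomials with equal leading
coefficients, and turns their differences into a list. It is written for evaluation
points spanning $\mathbb F_{q^n}$; for arbitrary points, see Trombetti and Zullo
\cite[Lemma~5 and Theorem~8]{TZ}. A second proof \cite[Remark~1]{WZ13} quotes the
weight distribution of a larger Gabidulin code and, as written, loses a factor
$1-q^{-m}$. Finally, Ding \cite[Proposition~1 and Theorem~IV.2]{Ding} averages over
all received words. This needs no algebra and gives the exponential growth, but for
$\tau>0$ that average is strictly below the bound.

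In this note, we obtain the full bound by averaging, with no auxiliary theorem. The
average over all words falls short because certain events overlap. If the received
word is a random \emph{monic} linearized polynomial of $q$-degree $n-\tau$, these
events keep their probabilities and become disjoint, and adding the probabilities
finishes the proof. We then turn to the upper bound \cite[Theorem~2]{WZ12}. For
$d/2\le\tau<d$, treating the ball as a whole rather than sphere by sphere gives a
shorter proof and a bound that is at least as strong.

\section{Preliminaries}

\subsection{Definitions and Notation}

Throughout, $q$ is a prime power and $1\le k\le n\le m$. Subspaces, dimensions of
subspaces and linear maps are taken over $\Fq$. An $n$-dimensional space has
\[
\qbin{n}{s}=\prod_{i=0}^{s-1}\frac{q^n-q^i}{q^s-q^i}
\]
subspaces of dimension $s$. The $i$-th factor lies between $q^{n-s}$ and
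$q^{n-s}/(1-2^{i-s})$, and $\prod_{i\ge1}(1-2^{-i})>1/4$, which gives the standard
estimates
\begin{equation}\label{eq:gauss}
q^{s(n-s)}\le\qbin{n}{s}\le4q^{s(n-s)}.
\end{equation}

Expanding the entries of a word $\va\in\Fqm^n$ in a basis of $\Fqm$ gives an
$m\times n$ matrix over $\Fq$. We write $\rk(\va)$ for its rank and
$\mathcal R(\va)\subseteq\Fq^n$ for its row space. The ball $\B_\tau(\vr)$ consists
of the words $\va$ with $\rk(\vr-\va)\le\tau$.

Fix linearly independent $\alpha_0,\dots,\alpha_{n-1}\in\Fqm$ and let $V$ be their
span. A \emph{linearized polynomial} \cite{Ore} is a polynomial
$f(x)=\sum_i f_ix^{q^i}$ over $\Fqm$. Its \emph{$q$-degree} is the largest $i$ with
$f_i\ne0$. It induces a linear map $V\to\Fqm$, whose matrix is that of the word
$f(\boldsymbol\alpha)=(f(\alpha_0),\dots,f(\alpha_{n-1}))$. By the rank--nullity
theorem, two linearized polynomials $f$ and $c$ satisfy
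\begin{equation}\label{eq:rank}
\rk\bigl(f(\boldsymbol\alpha)-c(\boldsymbol\alpha)\bigr)
=n-\dim\{v\in V: f(v)=c(v)\}.
\end{equation}

\begin{definition}[Gabidulin Code \cite{Gab}]
The code $\G=\G(n,k)$ consists of the words $c(\boldsymbol\alpha)$, where
$c(x)=\sum_{i<k}c_ix^{q^i}$ and $c_0,\dots,c_{k-1}\in\Fqm$.
\end{definition}

Two different polynomials of this form agree in at most $q^{k-1}$ points. By
\eqref{eq:rank}, $\G$ therefore has $q^{mk}$ codewords, at pairwise distance at least
$d=n-k+1$. (This is the exact minimum distance \cite{Gab}, but we use only the
inequality.)

\subsection{Problem Statement}

\begin{problem}[Maximum List Size \cite{WZ12}]
For an integer $0\le\tau<d$, estimate
\[
\ell=\max_{\vr\in\Fqm^n}|\B_\tau(\vr)\cap\G|
\]
from below and from above.
\end{problem}

A maximum is at least a mean, so every probability distribution on the received
words yields a lower bound on $\ell$.

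\section{A Lower Bound on the List Size}

The following theorem contains \cite[Theorem~1]{WZ12}. The averaging is of the kind
used in \cite{Ding}, and received words of prescribed degree go back to
\cite{JH,BKR,WZ12}. Both steps of the proof are familiar on their own. The first is
interpolation by linearized polynomials, and the second is the root count used by
Fang, Wang and Wan \cite[Theorem~1]{FWW} to find deep holes. Byrne and Ravagnani
\cite[Section~4]{BR} count pairs of a word and a subspace in a similar way to study
translates of a code.

\begin{theorem}[Mean List Size and Lower Bound]\label{thm:lower}
Consider $\G(n,k)$ over $\Fqm$, where $n\le m$, and an integer $0\le\tau<d=n-k+1$.
Let $f$ be chosen uniformly among the monic linearized polynomials of $q$-degree
$n-\tau$ over $\Fqm$, and put $\vr=f(\boldsymbol\alpha)$. Then
\begin{equation}\label{eq:lower}
\ell\;\ge\;\mathbb E\,|\B_\tau(\vr)\cap\G|
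\;=\;\frac{\qbin{n}{n-\tau}}{(q^m)^{n-\tau-k}}
\;\ge\;q^mq^{\tau(m+n)-\tau^2-md}.
\end{equation}
In particular, $\ell\ge q^nq^{2n\tau-\tau^2-nd}$ when $n=m$.
\end{theorem}

\begin{proof}
Put $s=n-\tau\ge k$. Let $c$ be the polynomial of a codeword and let $U\subseteq V$
be a subspace of dimension $s$. The $q^{ms}$ choices of $f$ induce distinct linear
maps $U\to\Fqm$, since the difference of two choices has degree less than $q^s=|U|$.
There are only $q^{ms}$ such maps, so $f$ agrees with $c$ on $U$ with probability
$q^{-ms}$.

As $f-c$ has degree $q^s$, the two polynomials never agree in more than $q^s$ points.
So for fixed $c$, the events ``$f=c$ on $U$'' are disjoint, and by \eqref{eq:rank}
their union is the event $c(\boldsymbol\alpha)\in\B_\tau(\vr)$. Summing over $c$ and
$U$,
\begin{equation}\label{eq:three}
\mathbb E\,|\B_\tau(\vr)\cap\G|=q^{mk}\cdot\qbin{n}{s}\cdot q^{-ms}.
\end{equation}
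The last inequality in \eqref{eq:lower} follows from \eqref{eq:gauss} and
$s-k=d-1-\tau$.
\end{proof}

The last relation in \eqref{eq:lower} is printed as an equality in \cite{WZ12} and
corrected to an inequality in \cite{WZ13}. The root count also shows that every
codeword in these lists has distance exactly $\tau$ from $\vr$, so the version for
spheres \cite[Theorem~1]{WZ13} follows as well.

For $n=m$, the exponent in \eqref{eq:lower} equals $n(n-d+1)-(n-\tau)^2$. Hence, for
$0\le\epsilon<1$,
\[
n-\sqrt{n(n-d+\epsilon)}\le\tau<d
\quad\Longrightarrow\quad
\ell\ge q^{n(1-\epsilon)}.
\]
This is the obstruction to polynomial-time list decoding found in \cite{WZ12}. The
choice $\epsilon=0$ corresponds to the Johnson radius.

The proof explains how the earlier arguments are related. If $\vr$ is uniform on all
of $\Fqm^n$, the right side of \eqref{eq:three} is still the expected number of
agreeing pairs $(c,U)$. But a codeword at distance less than $\tau$ from $\vr$ then
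occurs in several pairs, and this is the loss in the plain average. With monic $f$
there is no such codeword. The differences $f-c$ that contribute to \eqref{eq:three}
turn out to be the subspace polynomials of \cite{WZ12}, so the crowded balls
themselves are not new. What we save is the need to know that these polynomials are
linearized, to sort them by their coefficients, and to assemble a center and a list
from them. Linearity of the code is not used either: for any subset
$\mathcal C\subseteq\G(n,n-\tau)$, the same proof gives \eqref{eq:three} with
$\mathcal C$ in place of $\G$ and $|\mathcal C|$ in place of $q^{mk}$.

\begin{example}
Take the code $\G(12,6)$ from \cite{WZ12} with $q=2$ and $m=12$. Unique decoding is
guaranteed up to radius $3$. At radius $4$, a random monic linearized polynomial of
$q$-degree $8$ has $\qbin{12}{8}/2^{24}\approx829.2$ codewords in its list on
average, so $\ell\ge830$. The last expression in \eqref{eq:lower} gives $256$.
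\end{example}

\section{An Upper Bound on the List Size}

The proofs in \cite[Theorem~2]{WZ12} and \cite[Theorem~2]{WZ13} apply a packing
argument for subspaces, due to Wang, Xing and Safavi-Naini \cite{WXS}, to the row
spaces of the errors of each rank separately. We first enlarge all these row spaces
to dimension $\tau$, so that one application suffices.

\begin{theorem}[Upper Bound with a Single Term]\label{thm:upper}
Consider $\G(n,k)$ over $\Fqm$, where $n\le m$, and an integer $\tau$ with
$d/2\le\tau<d=n-k+1$. Then
\begin{equation}\label{eq:upper}
\ell\;\le\;\frac{\qbin{n}{2\tau-d+1}}{\qbin{\tau}{2\tau-d+1}}
\;\le\;4q^{(2\tau-d+1)(n-\tau)}.
\end{equation}
\end{theorem}

\begin{proof}
Put $j=2\tau-d+1$, so that $1\le j\le\tau$, and fix any word $\vr$. For each
$\vc\in\B_\tau(\vr)\cap\G$, choose a $\tau$-dimensional space
$E_{\vc}\subseteq\Fq^n$ containing $\mathcal R(\vr-\vc)$. If $\vc\ne\vc'$, then
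$E_{\vc}+E_{\vc'}$ contains $\mathcal R(\vc-\vc')$, which has dimension at least $d$.
Thus $\dim(E_{\vc}\cap E_{\vc'})\le2\tau-d<j$. So each of the $\qbin{n}{j}$ subspaces
of dimension $j$ lies in $E_{\vc}$ for at most one $\vc$, while each $E_{\vc}$
contains $\qbin{\tau}{j}$ of them. This proves the first inequality, and
\eqref{eq:gauss} gives the second.
\end{proof}

The ratio in \eqref{eq:upper} is the term $t=\tau$ of the bound
\[
\ell\le\sum_{t=\lfloor(d-1)/2\rfloor+1}^{\tau}
\frac{\qbin{n}{2t-d+1}}{\qbin{t}{2t-d+1}}
\]
of \cite{WZ12}, so it implies that bound and the estimates derived from it. For
$\tau<d/2$, this sum is empty and the correct value is $\ell=1$ by the triangle
inequality; \cite{WZ13} accordingly adds $1$ to the sum. As in \cite{WZ13}, the
argument applies to every code in $\Fqm^n$ with minimum rank distance $d$.

Finally, let $\tau=d-1\ge1$. Theorem~\ref{thm:lower} gives $\ell\ge\qbin{n}{k}$, and
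Theorem~\ref{thm:upper} gives $\ell\le\qbin{n}{n-k}=\qbin{n}{k}$. At this radius the
two bounds meet, and the maximum list size is exactly $\qbin{n}{k}$.

\end{document}
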